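# Encoder Sharing in Homomorphism Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homomorphism convolution of NT and Maehara weights all vertices of a pattern by the same function of the vertex features, called an encoder. We ask how many different encoders one pattern needs if approximation is to be uniform over graphs of all sizes. On hereditary classes the answer is a trichotomy. One encoder suffices exactly when the class excludes a half graph. If the class has VC dimension $d$, then $d+2$ encoders suffice, whatever the dimension of the features. On every other class, features with $q$ values require exactly $q$ encoders, so nothing improves on one-hot encoding. This holds for trees, for bounded treewidth, and for unrestricted patterns. In particular, although the shared convolutions separate all finite featured graphs, they cannot uniformly approximate a certain one-layer message passing network.

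## 1 Introduction

### 1.1 Background

Homomorphism numbers turn a graph into a vector that can be passed to a standard classifier. When vertices carry features, one must also decide how the features enter the count.

Let $\mathcal X\subseteq[0,1]^p$ be a compact set with at least two points. A *featured graph* is a finite simple graph $G$ with a map $x\colon V(G)\to\mathcal X$. An *encoder* is a continuous function $\mathcal X\to\mathbb R$. For a simple graph $F$ with encoders $\boldsymbol\phi=(\phi_u)_{u\in V(F)}$, put

$$
\hom(F,\boldsymbol\phi;G,x)=\sum_{\pi\in\mathrm{Hom}(F,G)}\ \prod_{u\in V(F)}\phi_u(x(\pi(u))).
$$

Dividing by $|V(G)|^{|V(F)|}$ gives the *density* $t(F,\boldsymbol\phi;G,x)$. A number or density has *width $r$* if at most $r$ different functions occur among the $\phi_u$.

The convolution of NT and Maehara (2020) is the case of width one. A model may stack many patterns and many encoders, but each pattern uses one encoder at a time. Their Lemma 19 says that these numbers separate finite featured graphs, which suggests that the sharing is free. However, separation gives uniform approximation only when the graph size is bounded.

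**Question 1.** *How many different encoders does a pattern need when the size of the input graph is unrestricted?*

### 1.2 Encoder Numbers as a Measure of Sharing

Let $\mathcal F$ be a family of patterns. Let $\mathcal C$ be a *hereditary* class of input graphs, i.e., one closed under induced subgraphs. A function on the featured graphs over $\mathcal C$ is *$\mathcal F$-continuous* if it converges along every sequence on which all densities with patterns in $\mathcal F$ converge.

The *encoder number* $\mathrm{enc}(\mathcal F,\mathcal C)$ is the least $r$ such that every $\mathcal F$-continuous function is a uniform limit of polynomials in width-$r$ densities with patterns in $\mathcal F$. It is $\infty$ if there is no such $r$. For finite $\mathcal X$, expanding each encoder in indicator functions gives $\mathrm{enc}(\mathcal F,\mathcal C)\le|\mathcal X|$.

We call two kinds of families *admissible*.

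- The family $\mathcal T_\ell$ of trees of radius at most $\ell$, where $2\le\ell\le\infty$. The density of a tree of radius $\ell$ is computed by $\ell$ rounds of message passing, with sums divided by $|V(G)|$, followed by averaging.
- Any *rich* family. This means a family that contains $K_1$ and is closed under gluing a connected graph of treewidth at most two at a vertex. Examples are treewidth at most $k$ for $k\ge2$, planar graphs, and all graphs.

A *half graph of order $n$* in $G$ consists of vertices $a_1,\dots,a_n,b_1,\dots,b_n$ with $a_i\sim b_j$ if and only if $i\le j$. A class is *stable* if these orders are bounded. Its *VC dimension* is the supremum of $|S|$ over vertex sets $S$, in its graphs, all of whose subsets have the form $S\cap N(v)$. Stable classes have finite VC dimension.

**Theorem 2 (Trichotomy).** *Let $\mathcal F$ be admissible and $\mathcal C$ hereditary. Then the encoder number is as in Table 1, where $|\mathcal X|=\infty$ for infinite $\mathcal X$.*

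*Table 1: Encoder numbers of hereditary classes.*

| $\mathcal C$ | $\mathrm{enc}(\mathcal F,\mathcal C)$ | Examples |
|---|---|---|
| stable | $1$ | complete multipartite graphs, blow-ups of planar graphs |
| not stable, VC dimension $d<\infty$ | between $2$ and $d+2$ | threshold, interval and unit disk graphs |
| infinite VC dimension | $\lvert\mathcal X\rvert$ | bipartite graphs, split graphs, all graphs |

The paper establishes the following.

- The upper bounds in Table 1 (Theorem 5) and the lower bounds (Theorems 7 and 8).
- The bound $d+2$ is optimal up to a constant factor among bounds valid for all admissible families (Theorem 9).
- On bipartite graphs, the lower bound persists for exact homomorphism numbers and arbitrary, even discontinuous, readouts (Theorem 11).

### 1.3 Related Works

#### 1.3.1 Homomorphism Embeddings

The universality theorem of NT and Maehara for featured graphs of unbounded size (their Theorem 18) concerns functions that are assumed to be determined by the convolutions. We determine when that assumption is a restriction. Their closing remark conjectures an extension to graphons without naming the statement. If it refers to separation, Theorem 7 refutes it.

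The closest later work is by Herbst and Jegelka (2025). They prove that densities with a separate power of the signal at each pattern vertex determine a graphon-signal. They observe that densities with a shared power are not closed under multiplication, but do not decide whether sharing loses information. Maehara and NT (2024) also give each pattern vertex its own transformation. Neither construction bounds the width.

Wolf et al. (2023) show that one fixed weighting cannot detect the splitting of a vertex into twins. Their example is separated by changing the encoder. Ours resist all encoders and all patterns together.

#### 1.3.2 Graph Limits and Invariants

Our upper bounds combine the geometry of graphon rows (Lovász and Szegedy, 2010) with a projection theorem of Barański, Gutman and Śpiewak (2020). The localizing kernels in Section 2.3 come from Lovász and Szegedy (2015). Coregliano and Malliaris (2022a,b) study reweighted graphons alongside stability and VC dimension, for Ramsey-type questions.

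The lower bounds build on three known facts. A linear order is unchanged by reweighting; compare unique inducibility in Coregliano and Razborov (2020). The determinant is an invariant of $SO(q)$ that polarization from fewer than $q$ vectors does not produce; see Losik, Michor and Popov (2006) for this subject, and Draisma, Kemper and Wehlau (2008) for the contrasting case of finite groups. Finally, Chiò's condensation computes a determinant by removing one dimension at a time.

## 2 Classes with Few Encoders

We first turn approximation into a separation problem for graph limits. We then show that a few generic encoders recover the effect of all the others.

### 2.1 Definition

A *featured graphon* $\mathbf W$ consists of a standard probability space $(\Omega,\mu)$, a symmetric measurable $W\colon\Omega^2\to[0,1]$, and a measurable $x\colon\Omega\to\mathcal X$. For bounded measurable weights $w_u$ on $\Omega$, put

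$$
t(F,\boldsymbol w;\mathbf W)=\int\prod_{uv\in E(F)}W(\omega_u,\omega_v)\prod_{u\in V(F)}w_u(\omega_u)\,d\mu(\omega_u).
$$

An encoder $\phi$ is identified with the weight $\phi\circ x$. We write $Tf(\omega)=\int W(\omega,\omega')f(\omega')\,d\mu(\omega')$.

A *rooted density* is the function on $\Omega$ obtained by leaving one vertex unweighted and unintegrated. Gluing patterns at their roots multiplies rooted densities. The rooted density of a tree of depth at most $j+1$ is a product of functions $T(\phi g)$, where each $g$ comes from a tree of depth at most $j$.

We use the standard limit theory (Lovász, 2012; Levie, 2023). Every sequence of featured graphs has a subsequence along which all densities converge to those of a featured graphon. For general $\mathcal X$, this representation follows from the Aldous–Hoover theorem. Conversely, graphs sampled from a featured graphon converge to it almost surely. A *limit of $\mathcal C$* is a limit of featured graphs over $\mathcal C$.

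**Lemma 3.** *We have $\mathrm{enc}(\mathcal F,\mathcal C)\le r$ if and only if any two limits of $\mathcal C$ with equal width-$r$ densities over $\mathcal F$ have equal densities of every width over $\mathcal F$.*

*Proof.* Let $K$ be the closure, in the product topology, of the vectors of all $\mathcal F$-densities of featured graphs over $\mathcal C$. It is compact, and it is metrizable because $C(\mathcal X)$ is separable. Its points are the density vectors of limits of $\mathcal C$. The $\mathcal F$-continuous functions are exactly the restrictions of continuous functions on $K$. By the Stone–Weierstrass theorem, polynomials in a set of coordinates are dense in $C(K)$ if and only if those coordinates separate $K$. ∎

If separation fails and some density differs by $\delta$ on the two limits, then every continuous function of finitely many width-$r$ densities approximates it with uniform error at least $\delta/2$.

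### 2.2 Rows of a Limit

The *row* of $\omega$ is $W(\omega,\cdot)\in L^1(\Omega)$. Let $\rho(\omega,\omega')$ be the $L^1$ distance between rows, and let $J\subseteq L^1(\Omega)$ be the support of the law of a random row. Points at distance zero are *twins*, and $[\omega]$ denotes a twin class.

Every rooted density with bounded weights is Lipschitz for $\rho$. To see this, change the factors at the edges of the root one at a time.

The next lemma collects known facts in the form we need.

**Lemma 4.** *Let $\mathbf W$ be a limit of $\mathcal C$.*

*(a) If $\mathcal C$ has VC dimension $d<\infty$, then $W\in\{0,1\}$ almost everywhere, $J$ is compact, and its $\varepsilon$-separated subsets have $O(\varepsilon^{-d})$ points.*

*(b) If $\mathcal C$ is stable, then countably many twin classes cover almost all of $\Omega$.*

*Proof.* The density of a configuration of prescribed adjacencies and non-adjacencies is a linear combination of homomorphism densities. Hence a configuration that no tuple of vertices in a graph of $\mathcal C$ realizes has density zero in $W$.

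(a) This applies to the bipartite configuration in which $d+1$ vertices are shattered. A graphon in which some bipartite configuration has density zero is $\{0,1\}$-valued almost everywhere (Lovász and Szegedy, 2010, Theorem 4.1).

Sample independent points $a_1,a_2,\dots$ and $b_1,b_2,\dots$. Almost surely, the sets $\{j:W(a_i,b_j)=1\}$ form a family of VC dimension at most $d$, and the rows of the $a_i$ are dense in $J$. Moreover, the normalized Hamming distances of these sets on $\{1,\dots,n\}$ converge to the distances between the rows. By Haussler (1995), an $\varepsilon$-separated family of VC dimension at most $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members. This gives the packing bound. Being closed and totally bounded, $J$ is compact.

(b) A *decision tree of height $n$* consists of vertices $b_\sigma$ for $\sigma\in\{0,1\}^{<n}$ and $a_\tau$ for $\tau\in\{0,1\}^n$. We require $a_\tau\sim b_\sigma$ when $\tau$ extends $\sigma1$, and $a_\tau\not\sim b_\sigma$ when $\tau$ extends $\sigma0$. In a stable class the heights of such trees are bounded (Hodges, 1993, Lemma 6.7.9).

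Suppose the set $A$ of points with null twin class has positive measure, and let $A'\subseteq A$ have positive measure. Then $W(\cdot,b)$ is not almost everywhere constant on $A'$ for a positive measure of points $b$. Otherwise, by Fubini's theorem, almost all points of $A'$ would be twins. Each such $b$ splits $A'$ into two sets of positive measure. By induction and Fubini's theorem, decision trees of every height have positive density, a contradiction. ∎

### 2.3 Expressive Power: Universality Theorem

**Theorem 5.** *Let $\mathcal F$ be admissible. If $\mathcal C$ is stable, then $\mathrm{enc}(\mathcal F,\mathcal C)=1$. If $\mathcal C$ has VC dimension $d<\infty$, then $\mathrm{enc}(\mathcal F,\mathcal C)\le d+2$, and $\mathrm{enc}(\mathcal T_\ell,\mathcal C)\le d+1$.*

We rely on the following result.

**Theorem 6 (Barański, Gutman and Śpiewak, 2020, Theorem 1.4).** *Let $\nu$ be a Borel probability measure on a Borel set $Z\subseteq\mathbb R^N$ of Hausdorff dimension less than $s$. Then Lebesgue almost every linear map $\mathbb R^N\to\mathbb R^s$ is injective on a Borel set of full $\nu$-measure.*

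*Proof of Theorem 5.* Let $\mathbf W_1,\mathbf W_2$ be limits of $\mathcal C$ whose densities of the claimed width agree over $\mathcal F$. Fix $F\in\mathcal F$ and arbitrary encoders $\boldsymbol\psi$. By Lemma 3, it suffices to show that $t(F,\boldsymbol\psi;\mathbf W_1)=t(F,\boldsymbol\psi;\mathbf W_2)$.

After changes on null sets, both kernels are $\{0,1\}$-valued and every row lies in the corresponding support. In the stable case we may also assume that every twin class has positive measure. We work on the disjoint union $\Omega=\Omega_1\sqcup\Omega_2$, with measure $\mu_1+\mu_2$ and with $W=0$ between the parts. This lets one decoding rule serve both graphons.

**Generic encoders.** Let $U$ be the finite-dimensional span of $1$ and the $\psi_u$. Put $s=1$ in the stable case and $s=d+1$ otherwise. For a map $z\colon\Omega\to U^*$, let $z[\phi]$ denote the function $\omega\mapsto z(\omega)(\phi)$.

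Call $z$ *tame* if it is Lipschitz on each $\Omega_i$ or, in the stable case, if it is constant on twin classes. By Lemma 4, its image lies in a Borel set of Hausdorff dimension less than $s$. An injective Borel map has a Borel inverse on its image. Hence, given countably many tame maps, Theorem 6 shows that almost every $(\phi_1,\dots,\phi_s)\in U^s$ satisfies

$$
\text{each given } z \text{ is almost everywhere a Borel function of } z[\phi_1],\dots,z[\phi_s]. \tag{1}
$$

The functions with values in $(0,1)$ form a nonempty open subset of $U$. We always choose the $\phi_i$ there.

For a countably generated unital algebra $\mathcal A$ of bounded measurable functions, let $\mathcal M(\mathcal A)$ be the bounded functions that agree almost everywhere with a $\sigma(\mathcal A)$-measurable function. Each is an almost everywhere limit of a uniformly bounded sequence in $\mathcal A$: approximate it by continuous functions of finitely many generators, and these by polynomials. We use this, with dominated convergence, to extend statements from $\mathcal A$ to $\mathcal M(\mathcal A)$.

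**Trees.** Let $\mathcal F=\mathcal T_\ell$. We may assume that $\ell$ is finite. Root $F$ at a center $o$, and let $g_u$ be the rooted density of the subtree below $u$. Thus

$$
g_u=\prod_{v\text{ child of }u}T(\psi_vg_v).
$$

Define tame maps by $z_u[\phi]=T(\phi g_u)$, and a linear functional on $U$ by

$$
\lambda(\phi)=\int_{\Omega_1}\phi g_o-\int_{\Omega_2}\phi g_o .
$$

Choose $\Phi=\{\phi_1,\dots,\phi_s\}$ so that (1) holds for all $z_u$, and so that $\lambda(\phi_1)\ne0$ if $\lambda\neq0$.

Let $\mathcal A_j$ be the span of the rooted densities of trees of depth at most $j$ with encoders in $\Phi$. It is an algebra, and we put $\mathcal M_j=\mathcal M(\mathcal A_j)$. If $h\in\mathcal M_j$ and $\phi\in\Phi$, then $T(\phi h)\in\mathcal M_{j+1}$. If $h\in\mathcal M_\ell$, then $\int_{\Omega_1}\phi_1h=\int_{\Omega_2}\phi_1h$ by hypothesis.

Suppose $g_v\in\mathcal M_j$. Then every $z_v[\phi_i]$ lies in $\mathcal M_{j+1}$, so $z_v[\psi_v]$ does too, by (1). Induction from the leaves gives $g_o\in\mathcal M_\ell$. Therefore $\lambda(\phi_1)=0$, and so $\lambda=0$. The equation $\lambda(\psi_o)=0$ is the desired equality.

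**Rich families.** Let $\Phi$ be a set of encoders of at most the claimed size, containing a function $\phi_0$ with values in $(0,1]$. We specify it below. Let $\mathcal A$ be the span of the rooted densities of connected graphs of treewidth at most two with encoders in $\Phi$, and put $\mathcal M=\mathcal M(\mathcal A)$. Since $\mathcal F$ is closed under gluing these graphs,

$$
t\big(H,(\chi_uh_u)_u;\mathbf W_1\big)=t\big(H,(\chi_uh_u)_u;\mathbf W_2\big)
\quad\text{for } H\in\mathcal F,\ \chi_u\in\Phi,\ h_u\in\mathcal M. \tag{2}
$$

For $\omega,\omega'$ in the same part, put

$$
\rho_0(\omega,\omega')=\int|W(\omega,\cdot)-W(\omega',\cdot)|\,\phi_0,
\qquad K_k(\omega,\omega')=(1-\rho_0(\omega,\omega'))^k .
$$

Set $K_k=0$ between the parts, and regard $K_k$ as an integral operator. We claim that

$$
K_k(\phi h)\in\mathcal M\qquad\text{for }\phi\in\Phi,\ h\in\mathcal M. \tag{3}
$$

It suffices to treat a rooted density $h\in\mathcal A$. Since $W$ is $\{0,1\}$-valued,

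$$
\rho_0(\omega,\omega')=D(\omega)+D(\omega')-2C(\omega,\omega'),
$$

where $D=T\phi_0$ and $C(\omega,\omega')=\int W(\omega,\cdot)W(\omega',\cdot)\phi_0$. Expand $K_k$ into monomials $D(\omega)^aD(\omega')^bC(\omega,\omega')^c$, and integrate each against $(\phi h)(\omega')$.

If $c\ge1$, we get the rooted density of $K_{2,c}$ with pendant edges and the pattern of $h$ attached. This lies in $\mathcal A$. If $c=0$, we get $D^a\int_{\Omega_i}D^b\phi h$ on $\Omega_i$. The integral is independent of $i$, by (2) with $H$ a single vertex. This proves (3).

*Stable case.* Define the tame map $z[\psi](\omega)=\int_{[\omega]}\psi$. Choose $\phi_1$ satisfying (1), and take $\Phi=\{\phi_1\}$ and $\phi_0=\phi_1$. As $k\to\infty$, the functions $K_k\phi_1$ converge pointwise to $z[\phi_1]$. By (3) and (1), $z[\psi]\in\mathcal M$ for every $\psi\in U$.

The function $h_u=z[\psi_u]/z[\phi_1]$ is bounded by $\|\psi_u\|_\infty/\min\phi_1$ in absolute value, so it lies in $\mathcal M$. The weights $\phi_1h_u$ and $\psi_u$ have the same integral on each twin class. Rooted densities are constant on twin classes, so replacing $\psi_u$ by $\phi_1h_u$, one vertex at a time, changes neither density of $F$. Now (2) gives the equality.

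*Finite VC dimension.* Take $\phi_0=1$, so that $\rho_0=\rho$. The function $N_k=K_k1$ is bounded away from zero, because it extends to a positive continuous function on the two compact supports. Hence the maps

$$
z_k[\psi]=K_k(\psi/N_k)
$$

are tame. Choose $\phi_1,\dots,\phi_{d+1}$ satisfying (1) for all $z_k$, and let $\Phi=\{1,\phi_1,\dots,\phi_{d+1}\}$. By (3), first $1/N_k\in\mathcal M$ and then $z_k[\phi_i]\in\mathcal M$. By (1), $z_k[\psi]\in\mathcal M$ for every $\psi\in U$.

Every $\rho$-ball has positive measure. Thus, as $k\to\infty$, the probability density $K_k(\omega,\cdot)/N_k(\omega)$ concentrates on every ball about $\omega$. For Lipschitz $f$, symmetry of $K_k$ and dominated convergence give

$$
\int_{\Omega_i}f\,z_k[\psi]=\int_{\Omega_i}\psi\,\frac{K_kf}{N_k}\longrightarrow\int_{\Omega_i}\psi f .
$$

With the other weights fixed, the density of $F$ has the form $\int_{\Omega_i} f\psi_u$ with $f$ Lipschitz. We can therefore replace each $\psi_u$ in turn by $z_{k_u}[\psi_u]$, choosing $k_u$ so large that both densities change arbitrarily little. The resulting densities are equal by (2), so the original ones are equal. ∎

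## 3 Classes with Many Encoders

We now construct pairs of limits that narrow patterns cannot separate. Throughout, $q$ is an integer with $2\le q\le|\mathcal X|$, and we name $q$ points of $\mathcal X$ as $1,\dots,q$. Only these features are used. An encoder is then a vector in $\mathbb R^q$, and $\mathbf 1_i$ denotes the indicator of feature $i$.

### 3.1 Half Graphs

**Theorem 7.** *Every hereditary class that is not stable has two limits with the following properties. All their width-one densities agree, for all patterns. A width-two density of the three-vertex path differs by $1/64$.*

*Proof.* In a half graph the $a_i$ are distinct, and so are the $b_i$. Color each pair $i<j$ by whether $a_i\sim a_j$, whether $b_i\sim b_j$, and whether $a_j=b_i$. The last relation cannot hold throughout a set of three indices. By Ramsey's theorem, there are $\alpha,\beta\in\{0,1\}$ such that $\mathcal C$ contains arbitrarily large half graphs with disjoint sides, constant adjacency $\alpha$ among the $a_i$, and constant adjacency $\beta$ among the $b_i$.

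Their limit lives on $\{a,b\}\times[0,1]$. Its kernel is $\alpha$ and $\beta$ within the sides, and $W((a,s),(b,s'))=1[s\le s']$. Give both $(a,s)$ and $(b,s)$ feature $1$ if $s\in I$, and feature $2$ otherwise. The two limits are obtained by taking $I=[1/4,3/4]$ and its complement.

Let $F$ have $k$ vertices, all with encoder $\phi$, and fix the side of each vertex. The product of edge factors depends only on the relative order of $s_1,\dots,s_k$. The product of weights is symmetric in these variables. Its integral over each of the $k!$ orders is therefore

$$
\frac1{k!}\left(\frac{\phi(1)+\phi(2)}2\right)^k
$$

for either choice of $I$. Hence the width-one densities agree.

Now give the center of the three-vertex path the encoder $\mathbf 1_1$, and its leaves the encoder $1$. The density is

$$
\frac18\int_I\big((\alpha+1-s)^2+(\beta+s)^2\big)\,ds .
$$

The integrand is $2(s-\frac12)^2$ plus an affine function. The affine part has the same integral over both sets. The quadratic part has integrals $1/48$ and $7/48$, so the densities differ by $1/64$. ∎

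The missed quantity is the mean of $\mathbf 1_1(x(v))\,(\deg(v)/|V(G)|)^2$. One round of message passing computes it.

### 3.2 Mirror Images

**Theorem 8.** *Every hereditary class of infinite VC dimension has two limits with the following properties. All their densities of width $q-1$ agree, for all patterns. Some density of a tree of radius at most two differs.*

*Proof.* For $q=2$ this follows from Theorem 7, so let $q\ge3$. A hereditary class of infinite VC dimension contains all bipartite graphs, all co-bipartite graphs, or all split graphs (Bousquet et al., 2015; Lozin, 2016, Theorem 12). By sampling, there are $\alpha,\beta\in\{0,1\}$ such that every featured graphon on $A\sqcup B$ with kernel $\alpha$ on $A^2$ and $\beta$ on $B^2$ is a limit of the class.

Let $O^\pm$ be the orthogonal $q\times q$ matrices of determinant $\pm1$, with invariant probability measure $dg$. Let $dy$ be the uniform probability measure on the sphere $S^{q-1}$. Fix a unit vector $a\in\mathbb R^q$ with distinct positive coordinates. Define $\mathbf W^\pm$ as follows.

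- $A=O^\pm\times[q]$. The point $(g,i)$ has feature $i$ and measure $\frac1{2q}(1+(ga)_i)\,dg$.
- $B=S^{q-1}\times[q]$. The point $(y,j)$ has feature $1$ and measure $\frac1{2q}\,dy$.
- $W((g,i),(y,j))=\frac12(1+\langle ge_j,y\rangle)$.

**Narrow patterns agree.** The kernel does not depend on $i$. After summing over $i$, an encoder $\phi\in\mathbb R^q$ gives $g$ the weight

$$
\frac1{2q}\Big(\sum_i\phi(i)+\langle ga,\phi\rangle\Big).
$$

Any $q-1$ encoders are fixed by some reflection $R$ of $\mathbb R^q$. The substitution $g\mapsto Rg$, $y\mapsto Ry$ preserves these weights and the kernel, and carries $O^+$ to $O^-$. So the densities agree.

**A tree separates.** For $q\ge3$, on both $O^+$ and $O^-$ we have $\mathbb E g=0$ and $\mathbb E[g_{ik}g_{lj}]=\delta_{il}\delta_{kj}/q$. Hence

$$
T\mathbf 1_i(y,j)=\frac1{4q}+\frac{a_jy_i}{4q^2}+\frac\beta2\delta_{i1},
\qquad
T\mathbf 1_i\big|_A=\frac\alpha{2q}+\frac14\delta_{i1}.
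$$

Put $\xi_i=4q^2\big(T\mathbf 1_i-\frac1{4q}-\frac\beta2\delta_{i1}\big)$. Then $\xi(y,j)=a_jy$. On $A$, the vector $\xi$ is a constant $\xi^0$, the same for both signs, and $|\xi^0|\ge|\xi^0_2|=q$.

Choose a polynomial $p_j$ that equals $1/a_j$ at $a_j^2$ and vanishes at the other $a_k^2$ and at $|\xi^0|^2$. The function $f_j=\xi_j\,p_j(|\xi|^2)$ equals $y_j$ on $S^{q-1}\times\{j\}$ and vanishes elsewhere. It is a linear combination of rooted star densities, with coefficients independent of the sign. We have $Tf_j=0$ on $B$, and $Tf_j=g_{jj}/(4q^2)$ on $A$. Therefore

$$
\int\prod_{j=1}^qTf_j=\frac{(4q^2)^{-q}}{2q}\sum_{i=1}^q\mathbb E\Big[(1+(ga)_i)\prod_jg_{jj}\Big]. \tag{4}
$$

Negating row $i$ and one other row shows that the term containing $(ga)_i$ has mean zero. Right multiplication by signed permutation matrices of determinant one shows that all $q!$ signed terms of $\det g$ have the same mean. Thus $\mathbb E\prod_jg_{jj}=\pm1/q!$, and (4) is nonzero with opposite signs on $\mathbf W^+$ and $\mathbf W^-$. Its left side is a fixed linear combination of densities of trees of radius at most two, so one of them differs. ∎

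*Proof of Theorem 2.* Every admissible family contains $\mathcal T_2$. The lower bounds follow from Lemma 3 and Theorems 7 and 8. The upper bounds are Theorem 5 and $\mathrm{enc}(\mathcal F,\mathcal C)\le|\mathcal X|$. ∎

### 3.3 Dependence on the VC Dimension

The previous construction stores a whole matrix at each vertex. We now spread the computation of a determinant over many levels, each of which stores at most two vectors.

**Theorem 9.** *There is a hereditary class $\mathcal C$ of bipartite graphs, of VC dimension $O(q)$, with $\mathrm{enc}(\mathcal T_{q+1},\mathcal C)\ge q$.*

*Proof.* Put $\ell=q+1$, and let $B^m$ be the unit ball of $\mathbb R^m$. Take levels $L_0,\dots,L_\ell$ of equal mass:

$$
L_0=B^q\times[q],\qquad L_1=B^q,\qquad L_j=B^m\times B^m\quad(2\le j\le\ell,\ m=q+2-j).
$$

The point $(y,i)\in L_0$ has feature $i$ and measure proportional to $(1+y_i)\,dy$. The other levels are uniform and have feature $1$. Define maps $\gamma_j$ from $L_j$ to the ambient space of $L_{j+1}$ by

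$$
\gamma_0(y,i)=y,\qquad \gamma_1(y)=(y,|y|^2y),\qquad \gamma_j(a,b)=(c,\langle a,b\rangle c)\quad(2\le j<\ell).
$$

Here $c=a_mb-b_ma$, regarded as a vector of $\mathbb R^{m-1}$ since its last coordinate is zero. For $j\ge1$, the coordinates on $L_j$ have mean zero, and so do those of $\gamma_j$.

For $\omega\in L_j$ and $\omega'\in L_{j+1}$, let

$$
W(\omega,\omega')=\tfrac12+\tfrac18\langle\gamma_j(\omega),\omega'\rangle ,
$$

and let $W$ vanish unless the levels are consecutive. Let $W'$ be the same kernel, except that it equals $\frac12$ between $L_{\ell-1}$ and $L_\ell$. Write $T'$ for its operator.

By induction and the vanishing means, a rooted tree density of depth at most $j$ is constant on each $L_k$ with $k>j$, for either kernel. Let $g$ be such a density in $W$, where $j<\ell$. On $L_{j+1}$ we then have

$$
T(\phi g)(\omega')=\text{const}+\tfrac18\langle v,\omega'\rangle,
\qquad v=\int_{L_j}\gamma_j\,\phi g . \tag{5}
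$$

Moreover, $(T-T')(\phi g)$ vanishes off $L_\ell$, because $\phi g$ is constant on $L_\ell$. On $L_\ell$ it equals $\frac18\langle\int_{L_{\ell-1}}\gamma_{\ell-1}\phi g,\omega'\rangle$, which is zero if $j<\ell-1$. So rooted densities of depth less than $\ell$ are the same for $W$ and $W'$. Those of depth $\ell$ can differ only through the vectors $v$ in (5) with $j=\ell-1$.

**Narrow trees agree.** Fix a set $\Phi$ of $q-1$ encoders. We find nonzero vectors $n_j$ such that every $v$ arising from $\Phi$ at level $j$ is orthogonal to $n_j$. When $v$ is a pair of vectors, we mean this for both members.

Choose $n_0\in\mathbb R^q$ orthogonal to $\Phi$. At level $0$, the vector $v$ is a multiple of $\phi$, so $n_0$ works. Suppose $n_{j-1}$ has been found, and let $R$ be the reflection with normal $n_{j-1}$. By (5), on $L_j$ every rooted density of depth at most $j$ with encoders in $\Phi$ is invariant under $R$, which acts on pairs diagonally. For $j=1$, the map $\gamma_1$ commutes with $R$, so $n_1=n_0$ works.

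For $j\ge2$, each member of $v$ has the form $Me_m$, where

$$
M=\int_{L_j}f(a,b)\,(ba^{\mathsf T}-ab^{\mathsf T})
$$

and $f$ is invariant under $R$. The matrix $M$ is skew-symmetric and commutes with $R$, so $Mn_{j-1}=0$. Thus $Me_m$ is orthogonal to both $n_{j-1}$ and $e_m$. If $n_{j-1}$ is parallel to $e_m$, then $Me_m=0$ and any nonzero $n_j$ works. Otherwise, let $n_j$ consist of the first $m-1$ coordinates of $n_{j-1}$.

At $j=\ell-1$ the members of $v$ lie in $\mathbb R^1$, so they vanish. Hence all densities of width $q-1$ over $\mathcal T_\ell$ agree.

**A tree separates.** Now allow all encoders. We claim that, for $1\le j<\ell$, the rooted densities of depth at most $j$ span a space containing all polynomials on $L_j$. This space is an algebra, so it suffices to obtain the coordinates. For $j=1$, use (5) with $\phi=\mathbf 1_i$. For $j\ge1$, the coordinates of $\gamma_j$ are linearly independent polynomials. Hence $g\mapsto\int_{L_j}\gamma_jg$ maps the polynomials onto the ambient space of $L_{j+1}$, and (5) gives the induction step.

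In particular, some linear combination $g$ of rooted densities of depth less than $\ell$ has $\int_{L_{\ell-1}}\gamma_{\ell-1}g\neq0$. Then $Tg=T'g$ off $L_\ell$. On $L_\ell$, the function $T'g$ is constant, while $Tg-T'g$ is nonzero with mean zero. So $\int(Tg)^2>\int(T'g)^2$, and some density over $\mathcal T_\ell$ differs.

**The class.** Give each point an additional uniform coordinate $\theta\in[0,1)$. Join $(\omega,\theta)$ and $(\omega',\theta')$ when

$$
(\theta+\theta')\bmod 1<W(\omega,\omega'),
$$

and do the same for $W'$. On a tree, the sums along the edges are independent and uniform modulo one. Thus all tree densities are unchanged. Let $\mathcal C$ consist of the graphs induced on finite tuples of points in either structure. It is hereditary and bipartite, and both structures are limits of it.

Adjacency means that $\theta+\theta'<W$ or $1\le\theta+\theta'<1+W$. So the neighborhood of a vertex within an adjacent level is a fixed Boolean combination of three half-spaces. The coordinates are $(\omega',\theta')$ or $(\gamma_j(\omega),\theta)$, and there are at most $2q+1$ of them. Such half-spaces have VC dimension at most $Q=2q+2$.

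A shattered set has a common neighbor, so at least half of its points, say $n$ of them, lie in one level. If $n\ge Q$, the Sauer–Shelah lemma gives $2^n\le1+2(en/Q)^{3Q}$. Hence $n=O(q)$. Lemma 3 completes the proof. ∎

**Remark 10.** The last step also applies to the pair in Theorem 8 with $\alpha=\beta=0$. It preserves the reflection symmetry and the tree densities, and the half-spaces now use $q^2+1$ coordinates. This gives a class of VC dimension $O(q^2)$ whose encoder number is at least $q$ for every admissible family.

### 3.4 Exact Homomorphism Numbers

A discontinuous readout might exploit differences that vanish in the limit. On bipartite graphs we can remove these differences entirely.

**Theorem 11.** *There are a density $f$ of a tree of radius at most two and a constant $c>0$ with the following property. For every $k$, there are two bipartite featured graphs on which $f$ differs by at least $c$, while all homomorphism numbers of width $q-1$ from patterns with at most $k$ vertices are equal. For $q=2$, any $c<1/64$ is possible.*

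*Proof.* Take the two limits from Theorem 7 (if $q=2$) or Theorem 8, with $\alpha=\beta=0$, and let $f$ separate them. Let $G_n,G_n'$ be $n$-vertex bipartite featured graphs converging to them.

Consider a connected pattern whose vertices are assigned to $q-1$ encoders. Its homomorphism number is an integer polynomial in the $q(q-1)$ values of the encoders. Collect the coefficients, for all such patterns with $j$ vertices, in a vector $v_j(G)$. Put $v=(v_1,\dots,v_k)$. Since homomorphism numbers multiply over components of the pattern, $v$ determines all the numbers in the statement.

The map $v$ is additive under disjoint union. Replacing each vertex by $s$ independent twins with the same feature multiplies $v_j$ by $s^j$.

Let $\Lambda$ be the group of differences $v(H)-v(H')$, where $H,H'$ are bipartite graphs with features in $[q]$. Let $\|\lambda\|$ be the least value of $|V(H)|+|V(H')|$ in such a representation of $\lambda$. This cost is subadditive. We claim that

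$$
\|\lambda\|=O\Big(1+\sum_j|\lambda_j|^{1/j}\Big). \tag{6}
$$

If $\lambda\in\Lambda$, then $(s^j\lambda_j)_j\in\Lambda$, with cost at most $s\|\lambda\|$. Let $\Lambda_j$ be the subgroup of elements supported on block $j$. Inverting the Vandermonde matrix $(s^j)_{1\le s,j\le k}$ shows that $\bigoplus_j\Lambda_j$ has finite index in $\Lambda$.

It therefore suffices to bound $\|Nb\|$ for a fixed basis vector $b$ of $\Lambda_j$ and an integer $N\ge1$. Write $N$ in base $2^j$. The element $2^{ij}b$ costs at most $2^i\|b\|$, so $\|Nb\|=O(N^{1/j})$. This proves (6).

The two limits have equal densities of width $q-1$, so $v_j(G_n)-v_j(G_n')=o(n^j)$. By (6), there are graphs $H_n,H_n'$ with $o(n)$ vertices such that

$$
v(G_n\sqcup H_n')=v(G_n'\sqcup H_n).
$$

Adding $o(n)$ vertices does not change the limit of $f$. For large $n$, these two graphs have the required properties. ∎

## 4 Conclusion

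The cost of sharing an encoder is governed by the class of input graphs. Sharing is free on stable classes, a bounded number of encoders restores universality at finite VC dimension, and all remaining classes require one encoder per feature value.

Two limitations remain. First, the sharpness in Theorem 9 uses a radius that grows with $d$. For a fixed admissible family and infinite $\mathcal X$, we have only placed the worst encoder number at VC dimension $d$ between $\Omega(\sqrt d)$ and $d+2$. Second, our densities are normalized for dense graphs. Sparse limits need a different normalization, and we do not treat them.
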